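# Variance functions of quasi-likelihood models for smooth random curves and fields

Claude

*Autonomous unpublished manuscript*

**Summary.** For a scalar response, every positive smooth variance function defines a quasi-likelihood. We determine how much of this freedom survives for a random curve or field whose variance at each point is a function of its mean at that point. The variance function may change from point to point, and the correlations may depend on the mean. If the response has more than one random component and is smoother than Brownian motion, in a fourth-moment sense, then a quasi-likelihood exists only for constant variance or, after a shift, for a constant coefficient of variation $\phi^{1/2}$. Suppose in addition that the quasi-likelihood comes from an exponential family, and that the standardized response has a non-degenerate mean-square gradient somewhere in its $d$-dimensional domain. The possible values of $2/\phi$ are then exactly $1,\ldots,d$ and the real numbers above $d$. For $d\geqslant2$, smooth moments and a local non-determinism condition force $2/\phi$ to be an integer. In particular, for $d\geqslant 2$, no infinitely differentiable stationary covariance with a spectral density admits a $\chi^2$-field with fractional degrees of freedom.

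*Keywords*: Exponential families; Functional data analysis; Gamma random fields; Gindikin's theorem; Quasi-likelihood; Variance function

## 1. Introduction

The quasi-likelihood of Wedderburn (1974) requires only that the variance of a response be specified as a function of its mean. This function can even be estimated nonparametrically (Chiou and Müller, 1998). Chiou *et al.* (2003) carried the method over to response curves by fitting a separate model to each principal component score. They also observed that a single component proportional to the mean gives the curve a constant coefficient of variation, which they called quasi-gamma behaviour.

Their construction does not say whether the whole curve has a quasi-likelihood. For dependent observations, estimating equations can be written down for any working covariance (Liang and Zeger, 1986), but they need not be the gradient of an objective function (McCullagh and Nelder (1989), section 9.3). An objective function provides a deviance and a way to choose between roots. An exponential family provides, in addition, a distribution for simulation and prediction whose likelihood can be used under misspecification (Gourieroux *et al.*, 1984). We ask which pointwise variance functions are compatible with each of these structures.

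For smooth responses with more than one component, quasi-gamma behaviour turns out to be the only alternative to constant variance (theorem 1). For exponential families the dispersion is restricted as well, and we find its exact range in every dimension when the gradient is non-degenerate (theorem 2). For differentiable curves the coefficient of variation cannot exceed $\sqrt2$. For smooth, locally non-deterministic surfaces it must be $\sqrt{2/\nu}$ with $\nu$ an integer (theorem 4). No underlying Gaussian process is assumed in these results.

The closest earlier work is that of Bar-Lev *et al.* (1994), who found six types of irreducible exponential families on $\mathbb R^n$ in which every co-ordinate has its own variance function. The reduction to quadratic variance functions that opens our proof of theorem 1 is due to them, as is the form of the Laplace transform in the gamma case. That transform is a negative power of a polynomial which is affine in each variable. Which powers give probability distributions is known only in special cases. Bernardoff (2006) characterized infinite divisibility, as did Eisenbaum and Kaspi (2006) for squared Gaussian processes. Gindikin (1975) treated the determinant of a general symmetric matrix, and Letac and Wesołowski (2008) treated quadratic polynomials. Scott and Sokal (2014) derived restrictions for many combinatorial polynomials by reducing them to determinants, a technique that we use in Appendix C. Our proof of theorem 2 uses no determinants. It identifies the integers as ranks of the Hessian of the field near its low values.

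Section 2 introduces the models and Section 3 states the results. Section 4 applies them to random-effects expansions and to $\chi^2$-fields, and Section 5 discusses their limits. Proofs are in Appendices A–C.

## 2. Functional quasi-likelihood models

Let $T\subset\mathbb R^d$ be open and connected. A *quasi-likelihood model* assigns to each finite set $F\subset T$ an infinitely differentiable function $\kappa(\theta)$ of $\theta=(\theta_t)_{t\in F}$, defined near $0$, with $\kappa(0)=0$. These functions are required to be consistent: setting $\theta_t=0$ gives the function for $F\setminus\{t\}$. Writing $\partial_t=\partial/\partial\theta_t$, we define the mean and covariance by

$$\mu_\theta(t)=\partial_t\kappa(\theta),\qquad V_\theta(s,t)=\partial_s\partial_t\kappa(\theta).$$

The quasi-likelihood of a response $X$ is $\sum_t\theta_tX(t)-\kappa(\theta)$. When $V_\theta$ is non-singular on $F$, its gradient with respect to the mean is the usual quasi-score $V_\theta^{-1}(X-\mu_\theta)$. We say that the model is *generated by a process* $X$ if

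$$\kappa(\theta)=\log E\exp\Big\{\sum_t\theta_tX(t)\Big\}.$$

It is then a natural exponential family. We use four assumptions.

(a) The kernel $V_0$ is non-negative definite and $\sigma^2(t)=V_0(t,t)>0$. Its correlation function is denoted by $r$.

(b) There are functions $v_t$ such that $V_\theta(t,t)=v_t\{\mu_\theta(t)\}$ for every $F$, every $t\in F$ and all $\theta$ near $0$.

(c) For each $t$, as $s\to t$,

$$\{\partial_s/\sigma(s)-\partial_t/\sigma(t)\}^j\kappa(0)=o(|s-t|^{j/2}),\qquad j=2,3,4.$$

(d) The function $r$ is not identically 1.

Three comments explain these assumptions. First, (b) restricts only the diagonal of the covariance. The correlation between two points may depend on the entire mean function.

Second, for a model generated by $X$, assumption (c) says that $Y=(X-\mu_0)/\sigma$ satisfies $E\{Y(s)-Y(t)\}^4=o(|s-t|^2)$. Some smoothness is needed, since the Poisson process satisfies (a), (b) and (d) with $v_t(m)=m$.

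Third, a process that violates (d) has the form $\mu_0(t)+\sigma(t)A$ with a single random variable $A$, so the problem is scalar. The multiplicative effects model of Chiou *et al.* (2003) is of this kind.

We call a non-negative process $G$ a *gamma field with shape* $p>0$ if, for distinct $t_1,\ldots,t_n$ and all $z_i\geqslant0$,

$$E\exp\Big\{-\sum_{i=1}^n z_iG(t_i)\Big\}=P(z)^{-p},\qquad P(z)=\sum_{S\subset\{1,\ldots,n\}}h(t_S)\prod_{i\in S}z_i, \tag{1}$$

where $t_S=(t_i)_{i\in S}$ and $h(\emptyset)=h(t)=1$. Its margins are standard gamma with shape $p$, and $h(s,t)=1-r(s,t)$. It generates a model with variance function $m^2/p$. A normalized sum of $\nu$ squares of independent copies of a centred Gaussian process is a gamma field with $p=\nu/2$, but in general $P$ need not be a determinant.

## 3. Main results

### 3.1. The form of the variance function

**Theorem 1.** Under assumptions (a)–(d), one of the following holds for $m$ near $\mu_0(t)$:

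(i) $v_t(m)=\sigma^2(t)$ for all $t$;

(ii) $v_t(m)=\phi\{m-a(t)\}^2$ for all $t$, with a function $a$ and a constant $\phi>0$.

If the model is generated by $X$, then $X$ is Gaussian in case (i). In case (ii), $X(t)=a(t)+c(t)G(t)$, where $c$ is non-random and non-vanishing and $G$ is a gamma field with shape $p=1/\phi$.

The proof is in Appendix A. The Poisson, binomial, negative binomial and inverse Gaussian variance functions are thus all excluded, whatever correlation structure accompanies them.

Every $\phi>0$ occurs for a quasi-likelihood. To see this, take a smooth covariance kernel $C$ of rank at least 2 with $C(t,t)>0$, and set

$$\kappa(\theta)=-\phi^{-1}\log\det\{I-\phi\operatorname{diag}(\theta)C_F\},$$

where $C_F$ is the matrix of $C$ on $F$. The determinant is affine in each $\theta_t$, which gives $v_t(m)=\phi m^2$. However, such a model need not be generated by any process.

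### 3.2. The admissible dispersions

**Theorem 2.** Let $G$ be a gamma field with shape $p$ that is mean square differentiable at a point $t_0$. If the covariance matrix of $\nabla G(t_0)$ has rank $q\geqslant1$, then

$$2p\in\{1,2,\ldots,q\}\cup(q,\infty). \tag{2}$$

Conversely, every $p$ that satisfies (2) with $q=d$ is the shape of a gamma field on $\mathbb R^d$ which has analytic paths, satisfies (a)–(d) and has a gradient with non-singular covariance at every point.

Together, theorems 1 and 2 list all variance functions of exponential families that satisfy (a)–(d) and whose standardized process has a non-degenerate gradient. Apart from constants, they are the functions $\phi\{m-a(t)\}^2$ with

$$\phi\in(0,2/d)\cup\{2/d,\ldots,2/3,1,2\}.$$

For curves this is $0<\phi\leqslant2$. For surfaces it is $0<\phi\leqslant1$ or $\phi=2$. Differentiability cannot simply be dropped, since squared Bessel processes started at 0 give gamma fields of every shape on $(0,\infty)$.

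With more smoothness, only the bivariate distributions are needed.

**Theorem 3.** Let $G$ be a non-negative process that satisfies (1) for $n\leqslant2$. Suppose that $t\mapsto G(t)$ is three times continuously differentiable near $t_0$ as a map into $L^{\max(d,2)}$. If the covariance matrix of $\nabla G(t_0)$ has rank $q\geqslant1$, then (2) holds.

These bivariate distributions are those of Kibble (1941). Theorem 3 therefore also restricts the diffusion-type gamma models of geostatistics, which are specified through such distributions (Chilès and Delfiner, 2012). Theorems 2 and 3 are proved in Appendix B.

### 3.3. Locally non-deterministic fields

The fields that we construct for theorem 2 have finitely many components. We now show that, for $d\geqslant2$, sufficiently rich local variation removes the continuous part of (2).

The mean of a gamma field at $t$, given that it vanishes at $t_1,\ldots,t_n$, is defined by

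$$m(t\,|\,t_1,\ldots,t_n)=\lim_{z\to\infty}\frac{E[G(t)\exp\{-z\sum_iG(t_i)\}]}{E[\exp\{-z\sum_iG(t_i)\}]}.$$

The limit exists by lemma 1 in Appendix B. List the pairs $(i,j)$ of non-negative integers in increasing order of $i+j$, breaking ties by $i$. Given $t_0$ and linearly independent vectors $e_1$ and $e_2$, associate with the $n$th pair its degree $k_n=i+j$ and the point $t_n^\varepsilon=t_0+\varepsilon(ie_1+je_2)$. Borrowing a term from Berman (1973), we call $G$ *locally non-deterministic* if, for some $t_0$, $e_1$ and $e_2$,

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-2k_n}\,m(t_n^\varepsilon\,|\,t_1^\varepsilon,\ldots,t_{n-1}^\varepsilon)>0\qquad\text{for all }n\geqslant2. \tag{3}$$

For a sum of squared Gaussian fields, this holds when the derivatives of the Gaussian field at $t_0$ are linearly independent; see Section 4.2.

**Theorem 4.** Let $d\geqslant2$, and let $G$ be a locally non-deterministic gamma field whose moment functions $E\{G(t_1)\cdots G(t_n)\}$ are all infinitely differentiable. Then $2p$ is an integer. Every positive integer occurs.

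The proof is in Appendix C.

## 4. Applications

### 4.1. Random-effects expansions

Consider, as in Chiou *et al.* (2003), curves

$$X(t)=\mu(t)+\sum_{k=1}^KA_k\rho_k(t)$$

on an open interval. Let $2\leqslant K<\infty$, and let the $\rho_k$ be linearly independent and continuously differentiable, with no common zero. Suppose that the score vector $A$ has mean $\alpha$, ranging over an open set, and a positive definite covariance matrix $\Sigma(\alpha)$ that is infinitely differentiable in $\alpha$.

**Corollary 1.** Suppose that $\Sigma(\alpha)^{-1}(A-\alpha)$ is a gradient in $\alpha$ for every $A$, and that $\operatorname{var}\{X(t)\}$ is a function of $t$ and $E\{X(t)\}$. Then, locally in $\alpha$, this function has one of the two forms in theorem 1.

*Proof.* Each column of the symmetric matrix $\Sigma^{-1}$ is a gradient, so $\Sigma^{-1}$ is locally the Hessian of a function $\psi$. Normalize $\psi$ and $\nabla\psi$ to vanish at the given $\alpha$, and let $\psi^*$ be the Legendre transform. With $\rho=(\rho_1,\ldots,\rho_K)^{\mathrm T}$, put

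$$\kappa(\theta)=\sum_t\theta_t\mu(t)+\psi^*\Big\{\sum_t\theta_t\rho(t)\Big\}.$$

This model satisfies (a) and (b). The expressions in (c) are $O(|s-t|^j)$, because $\rho/\sigma$ is continuously differentiable. Finally, $r\equiv1$ would make all vectors $\rho(t)$ proportional, which is impossible for $K\geqslant2$. ∎

There is also a consequence for exponential dispersion models (Jørgensen, 1987), in which an unrestricted dispersion parameter requires infinite divisibility. Suppose that $X$ generates a model satisfying (a)–(d), and that its standardized process is mean square differentiable on $T$. If $X$ is infinitely divisible, then it is Gaussian. Otherwise its convolution roots would give gamma fields with the same correlation function and arbitrarily small shape. By (d) their gradient is non-zero somewhere, which contradicts theorem 2.

### 4.2. Fractional degrees of freedom

For a real covariance kernel $C$ and $\nu>0$, a *$\chi^2$-field with $\nu$ degrees of freedom* is a process whose finite dimensional Laplace transforms are

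$$\det\{I+2\operatorname{diag}(z)C_F\}^{-\nu/2}. \tag{4}$$

Such fields describe test statistics in imaging (Worsley, 1994), where effective degrees of freedom are often fractional (Worsley and Friston, 1995). Vere-Jones (1997) studied when expression (4) is a Laplace transform. Gindikin's theorem implies that, for non-integer $\nu$, it fails to be one for *some* covariance matrix; see also Brändén (2012). The following result decides the question for each individual kernel in a large class.

**Corollary 2.** Let $d\geqslant2$, and let $\xi$ be a centred Gaussian field on $T$ with infinitely differentiable covariance $C$. Suppose that the partial derivatives of $\xi$ of all orders, including order 0, are linearly independent at some point $t_0$. Then a $\chi^2$-field with kernel $C$ and $\nu$ degrees of freedom exists if and only if $\nu$ is an integer.

*Proof.* For integer $\nu$, add the squares of $\nu$ independent copies of $\xi$.

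Conversely, suppose that the field exists. Dividing it by $2C(t,t)$ near $t_0$ gives a gamma field with $p=\nu/2$ and smooth moments. Here $h(t_S)$ is the determinant of the correlation matrix of $\xi$ at $t_S$. Lemma 1 shows that, whenever $h(t_1,\ldots,t_n)>0$,

$$m(t\,|\,t_1,\ldots,t_n)=p\operatorname{var}\{\xi(t)\,|\,\xi(t_1),\ldots,\xi(t_n)\}/C(t,t).$$

The value $\xi(t_n^\varepsilon)$ differs from the forward difference of order $(i,j)$ at $t_0$ by a linear combination of earlier values. That difference, divided by $\varepsilon^{k_n}$, converges in mean square to the corresponding derivative. Linear independence of the derivatives therefore gives (3), and theorem 4 applies. ∎

The hypothesis holds for every non-zero, infinitely differentiable stationary kernel with a spectral density $f$. Indeed, a non-trivial combination of derivatives has variance $\int|Q|^2f>0$ for a non-zero polynomial $Q$. The squared exponential kernel is an example.

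## 5. Discussion and concluding remarks

For smooth curves with more than one component, a freely chosen pointwise variance function is incompatible with a quasi-likelihood for the whole curve. This does not affect the validity of estimating equations, which need no objective function. It does give a structural reason for placing unknown variance functions on the scores, as Chiou *et al.* (2003) did.

We have determined the possible variance functions, but not all polynomials $P$ that can accompany them. Some condition such as (3) is necessary in theorem 4, as the examples in theorem 2 show. We do not know whether a condition on the covariance of $G$ alone would suffice. We also leave open whether locally non-deterministic curves can have fractional degrees of freedom above 1, and whether corollary 2 extends to kernels of finite smoothness.

## Appendix A: Proof of theorem 1

An affine change of each co-ordinate reduces the problem to $\mu_0=0$ and $\sigma=1$. Taking $F=\{t\}$ shows that $v_t$ is smooth near 0.

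Fix $s\neq t$ and write $V=V_\theta(s,t)$. Differentiating (b) gives

$$\partial_sV=v_s'V,\qquad\partial_tV=v_t'V,$$with $v_s'$ and $v_t'$ evaluated at the respective means. Computing $\partial_s\partial_tV$ in both orders gives

$$v_s''V^2+v_s'v_t'V=v_t''V^2+v_s'v_t'V.$$

Hence, if $r(s,t)\neq0$,

$$v_s''\{\mu_\theta(s)\}=v_t''\{\mu_\theta(t)\}\quad\text{near }\theta=0. \tag{5}$$

By (a), $e(s,t)=[2\{1-r(s,t)\}]^{1/2}$ is a pseudometric, and by (c) it is continuous. Connectedness and (d) give a pair with $0<r(s,t)<1$. For this pair the two means range over an open subset of $\mathbb R^2$, so both sides of (5) equal a constant $2\gamma$. Equation (5) transfers the property $v_t''\equiv2\gamma$ between any two correlated points, and hence to all of $T$. Thus

$$v_t(m)=1+b_tm+\gamma m^2.$$

At $\theta=0$, with $r=r(s,t)$, we obtain

$$\partial_s^3\kappa=b_s,\quad \partial_s^2\partial_t\kappa=b_sr,\quad \partial_s^4\kappa=b_s^2+2\gamma,$$

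$$\partial_s^3\partial_t\kappa=(b_s^2+2\gamma)r,\quad \partial_s^2\partial_t^2\kappa=b_sb_tr+2\gamma r^2.$$

Therefore $(\partial_s-\partial_t)^3\kappa(0)=(b_s-b_t)(1-3r)$. By (c), $b_t$ has derivative 0 everywhere, so it equals a constant $b$. It follows that

$$(\partial_s-\partial_t)^4\kappa(0)=(b^2-4\gamma)e(s,t)^2+3\gamma e(s,t)^4.$$

If $b^2\neq4\gamma$, then (c) gives $e(s,t)=o(|s-t|)$. By the triangle inequality, every function $e(t,\cdot)$ then has derivative 0, which contradicts (d). Hence $v_t(m)=(1+bm/2)^2$. On the original scale, this is case (i) if $b=0$. Otherwise it is case (ii), with $\phi=b^2/4$ and $a=\mu_0-2\sigma/b$.

Now let the model be generated by $X$. In case (i) all margins are Gaussian, so $\kappa$ is finite and analytic on $\mathbb R^F$. Since $\partial_t^3\kappa=0$ for each $t$, it is a polynomial. The polynomials $V_\theta(s,t)$ are bounded by $\sigma(s)\sigma(t)$ and are therefore constant. Hence $X$ is Gaussian.

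In case (ii), put $c=b\sigma/2$ and $G=(X-a)/c$. Then $G$ has mean $p=1/\phi$, and its cumulant function $\kappa_G$ satisfies $\partial_t^2\kappa_G=(\partial_t\kappa_G)^2/p$. Equivalently, $\partial_t^2\exp(-\kappa_G/p)=0$. This gives (1) near $z=0$. In particular $G(t)$ is gamma distributed, hence non-negative, and (1) extends to all $z_i\geqslant0$ by analyticity. ∎

## Appendix B: Proofs of theorems 2 and 3

### B.1. Two lemmas

We extend $h(t_1,\ldots,t_n)$ to possibly coincident points as the coefficient of $z_1\cdots z_n$ in $[E\exp\{-\sum_iz_iG(t_i)\}]^{-1/p}$.

**Lemma 1.** Let $G$ be a gamma field.

(i) The function $h(t_1,\ldots,t_n)$ is a fixed polynomial in the mixed moments of $G$. It is non-negative and vanishes when two arguments coincide.

(ii) Fix $z_3,\ldots,z_n\geqslant0$ and write $P=P_0+P_1z_1+P_2z_2+P_{12}z_1z_2$. Then $P_0P_{12}\leqslant P_1P_2$.

(iii) The limit $m(t\,|\,t_1,\ldots,t_n)$ exists. It equals $p\,h(t,t_1,\ldots,t_n)/h(t_1,\ldots,t_n)$ whenever the denominator is positive.

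*Proof.* The first assertion of (i) follows by differentiation at $z=0$. Non-negativity follows from $h=\lim_{z\to\infty}z^{-n}P(z,\ldots,z)$. If $t_i=t_j$, then $P$ is affine in $z_i+z_j$, so the coefficient vanishes.

Part (ii) is the known non-negativity of correlation in Kibble's distribution. For an integer $l\geqslant1$, differentiating (1) gives

$$E\Big[G(t_1)^l\exp\Big\{-\sum_{i\geqslant2}z_iG(t_i)\Big\}\Big]=\frac{\Gamma(p+l)}{\Gamma(p)}\frac{(P_1+P_{12}z_2)^l}{(P_0+P_2z_2)^{p+l}}.$$

The left-hand side is non-increasing in $z_2$. Hence $lP_{12}/P_1\leqslant(p+l)P_2/P_0$, and we let $l\to\infty$.

The ratio that defines $m$ is $p$ times a logarithmic derivative of $P$. It is non-increasing in $z$ by (ii), and comparison of leading coefficients gives (iii). ∎

The next lemma is the source of the integers in (2).

**Lemma 2.** Let $M$ be a $\sigma$-finite measure on the non-negative polynomials $U$ of degree at most 2 on $\mathbb R^q$. Suppose that, for all $s,s'\in\mathbb R^q$, $z>0$ and $z'\geqslant0$,

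$$\int\exp\{-zU(s)-z'U(s')\}\,\mathrm dM=(z+z'+zz'|s-s'|^2)^{-p}. \tag{6}$$

Then $p$ satisfies (2).

*Proof.* Suppose instead that $k-1<2p<k$ for an integer $1\leqslant k\leqslant q$. Let $W$ be half the Hessian of $U$, with eigenvalues $w_1\geqslant\cdots\geqslant w_q\geqslant0$. By (6), $\pi_s=\exp\{-U(s)\}M$ is a probability measure, and its expectation $E_s$ satisfies $E_sU(s)=p$. We show that $W$ has rank at least $k$, uniformly in $s$, and then that this is impossible.

*Step 1.* For a unit vector $\omega$, take $z=1$, $s'=s+R\omega$ and $z'=x/R^2$ in (6), and let $R\to\infty$. This gives

$$E_s\exp(-x\,\omega^{\mathrm T}W\omega)=(1+x)^{-p}.$$

Thus $\omega^{\mathrm T}W\omega$ is gamma distributed with shape $p$. In particular,

$$E_s\operatorname{tr}(W)=pq,\qquad\pi_s(\omega^{\mathrm T}W\omega\leqslant2x)\leqslant(2x)^p/\Gamma(p+1). \tag{7}$$

Now let $\omega$ be uniform on the sphere and independent of $W$, and let $0<x\leqslant L$. On the event $\{w_1\leqslant L,\ w_k\leqslant x\}$, we have $\omega^{\mathrm T}W\omega\leqslant2x$ whenever the projection of $\omega$ on the first $k-1$ eigenvectors has squared length at most $x/L$. Since $k-1<q$, this has conditional probability at least $c_1(x/L)^{(k-1)/2}$, where $c_1>0$ depends only on $q$. By (7) and Markov's inequality,

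$$\pi_s(w_k\leqslant x)\leqslant pq/L+c_2L^{(k-1)/2}x^{p-(k-1)/2},$$

with $c_2$ depending only on $p$ and $q$. Letting $x\to0$ and then $L\to\infty$ shows that $\sup_s\pi_s(w_k\leqslant x)\to0$. As $k>2p$, there are $\delta,\eta>0$ such that $B=(W+\delta I)^{-1}$ satisfies

$$E_s\operatorname{tr}(BW)\geqslant kE_s\{w_k/(w_k+\delta)\}\geqslant2p+\eta\qquad\text{for all }s. \tag{8}$$

*Step 2.* For every $y$,

$$0\leqslant U(s+y)\leqslant U(s)+y^{\mathrm T}\nabla U(s)+y^{\mathrm T}B^{-1}y.$$

Minimizing over $y$ gives $\nabla U^{\mathrm T}B\nabla U\leqslant4U$, and hence $|B\nabla U|^2\leqslant4U/\delta$.

The vector field $\Phi_U(s)=\exp\{-U(s)\}B\nabla U(s)$ has divergence

$$\operatorname{div}\Phi_U=\exp(-U)\{2\operatorname{tr}(BW)-\nabla U^{\mathrm T}B\nabla U\}.$$

This is bounded in absolute value by $\exp(-U)(2q+4U)$, which justifies the use of Fubini's theorem below. By (8) and $E_sU(s)=p$, for every $s$,

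$$\int\operatorname{div}\Phi_U(s)\,\mathrm dM\geqslant2\eta,\qquad\int|\Phi_U(s)|\,\mathrm dM\leqslant2(p/\delta)^{1/2}.$$

Apply the divergence theorem to $\Phi_U$ on a ball of radius $R$, and integrate with respect to $M$. After division by the volume of the ball, we obtain $\eta\leqslant(p/\delta)^{1/2}q/R$. This fails for large $R$. ∎

### B.2. The field near a low value

Let $G$ satisfy the hypotheses of either theorem. We may assume that $2p<q$, since otherwise (2) holds. We construct a measure to which lemma 2 applies.

Choose a $d\times q$ matrix $\Lambda$ with $\operatorname{cov}\{\Lambda^{\mathrm T}\nabla G(t_0)\}=2pI$. Since $h(s,t)=E\{G(s)-G(t)\}^2/(2p)$,

$$h(t_0+\varepsilon\Lambda s,\ t_0+\varepsilon\Lambda s')=\varepsilon^2|s-s'|^2+o(\varepsilon^2). \tag{9}$$

For $s\in\mathbb Q^q$, put $U_\varepsilon(s)=\varepsilon^{-2}G(t_0+\varepsilon\Lambda s)$, or 0 if the argument lies outside $T$. Let $M_\varepsilon$ be $\varepsilon^{-2p}$ times the law of $U_\varepsilon$ on the Polish space $[0,\infty)^{\mathbb Q^q}$. We let $\varepsilon\to0$ along a sequence. By (1) for two points and (9),

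$$\int\exp\{-zU(s)-z'U(s')\}\,\mathrm dM_\varepsilon\to(z+z'+zz'|s-s'|^2)^{-p}.$$

The limit is continuous at $z'=0$. Hence, for fixed $s$ and $z>0$, the finite measures $\exp\{-zU(s)\}M_\varepsilon$ are tight in each co-ordinate, and therefore tight.

Pass to a subsequence along which $\exp\{-U(0)\}M_\varepsilon$ converges weakly to some $\pi$, and put $M=\exp\{U(0)\}\pi$. Then $\int f\,\mathrm dM_\varepsilon\to\int f\,\mathrm dM$ for every bounded continuous $f$ that vanishes when $U(0)$ is large. The tightness just noted allows us to remove the cut-off, so that

$$\exp\{-zU(s)\}M_\varepsilon\to\exp\{-zU(s)\}M\quad\text{weakly} \tag{10}$$

for all $s\in\mathbb Q^q$ and $z>0$. In particular, (6) holds at rational points.

We claim that, for $s,y\in\mathbb Q^q$ with $y\neq0$,

$$U(s)-3U(s+y)+3U(s+2y)-U(s+3y)=0\qquad M\text{-almost everywhere}. \tag{11}$$

*Under the hypotheses of theorem 3*, put $l=\max(d,2)>2p$. The third difference of $U_\varepsilon$ has $L^l$-norm $O(\varepsilon)$. For any $x>0$, the open set where this difference exceeds $x$ in absolute value thus has $M_\varepsilon$-measure $O(\varepsilon^{l-2p})\to0$. This proves (11).

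*Under the hypotheses of theorem 2*, first take three distinct collinear points, with the third between the others at distances $\alpha$ and $\beta$ from them. Write $h_S$ for the coefficients at their images in $T$. Lemma 1(ii) gives

$$(1+z_3)(h_{12}+h_{123}z_3)\leqslant(1+h_{13}z_3)(1+h_{23}z_3).$$

Take $z_3=(\varepsilon^2\alpha\beta)^{-1}$. By (9), both the right-hand side and $z_3h_{12}$ tend to $(\alpha+\beta)^2/(\alpha\beta)$. Hence $h_{123}=o(\varepsilon^4)$.

For four collinear points, letting $z_3=z_4\to\infty$ in lemma 1(ii) gives $h_{34}h_{1234}\leqslant h_{134}h_{234}$. Hence $h_{1234}=o(\varepsilon^6)$. By (1), (9) and (10), for $z_0,\ldots,z_3>0$,

$$\int\exp\Big\{-\sum_{i=0}^3z_iU(s+iy)\Big\}\mathrm dM=\Big\{\sum_iz_i+|y|^2\sum_{i<j}(i-j)^2z_iz_j\Big\}^{-p}.$$

The right-hand side depends only on $\sum z_i$, $\sum iz_i$ and $\sum i^2z_i$. Its second derivative in the direction $(1,-3,3,-1)$ therefore vanishes. On the left, this derivative is the integral of the squared third difference against a positive weight, which proves (11).

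There are countably many identities (11). Hence almost every $U$ is quadratic on every rational line, and so is the restriction of a non-negative polynomial of degree at most 2.

It remains to extend (6) to real points. We have $M\{U(0)\leqslant L\}<\infty$. For rational $s$, (6) and the inequality $1-\exp(-1)>\tfrac12$ give

$$\int_{U(0)>L}\exp\{-zU(s)\}\,\mathrm dM\leqslant2\big[z^{-p}-\{z+(1+z|s|^2)/L\}^{-p}\big].$$

The bound tends to 0 as $L\to\infty$, uniformly for bounded $s$. Bounded convergence on $\{U(0)\leqslant L\}$ now gives (6) for all $s$ and $s'$. Lemma 2 yields (2), which proves theorem 3 and the first part of theorem 2.

### B.3. Existence

We use Gindikin's theorem (Gindikin (1975); Faraut and Korányi (1994), chapter VII). For $p>0$, the function $\det(\Theta)^{-p}$ on real positive definite $n\times n$ matrices is the Laplace transform of a positive measure if and only if

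$$2p\in\{1,\ldots,n-1\}\cup(n-1,\infty). \tag{12}$$

The measure is then supported on non-negative definite matrices.

Taking $n=d+1$ and tilting gives a random matrix $S$ with $E\exp\{-\operatorname{tr}(\Theta S)\}=\det(I+\Theta)^{-p}$. Put

$$g(t)=(1,t^{\mathrm T})^{\mathrm T}/(1+|t|^2)^{1/2},\qquad G(t)=g(t)^{\mathrm T}Sg(t).$$

A determinant is affine along matrices of rank 1, so $G$ is a gamma field. Its paths are analytic, and it satisfies (c) because $S$ has all moments. Its correlation function is $\{g(s)^{\mathrm T}g(t)\}^2$. Since the derivative of $g$ is injective, the gradient has non-singular covariance everywhere. ∎

## Appendix C: Proof of theorem 4

Existence for integer $2p$ follows from the verification of (3) in Section 4.2, applied to the squared exponential kernel. For necessity, fix an integer $k>2p$.

### C.1. The leading Taylor coefficient

We use the following result of Haiman (2001), section 3.8. Let $J$ be the ideal of $\mathbb C[x_1,y_1,\ldots,x_n,y_n]$ generated by the polynomials that alternate under permutations of the points $(x_i,y_i)$. Then

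$$J^2=\bigcap_{i<j}(x_i-x_j,\ y_i-y_j)^2. \tag{13}$$

Restrict $G$ to the plane through $t_0$ spanned by $e_1$ and $e_2$, using these as origin and basis. By lemma 1(i), $h(s_1,\ldots,s_n)$ is smooth and non-negative, and vanishes on each subspace $s_i=s_j$. Its gradient therefore vanishes there too. Each homogeneous term of its Taylor expansion at 0 inherits both vanishing properties, and so belongs to $J^2$ by (13).

The alternating polynomials are spanned by determinants formed from $n$ distinct monomials in two variables. Their least degree is $D_n=k_1+\cdots+k_n$. Consequently,

$$h(\varepsilon s_1,\ldots,\varepsilon s_n)=O(\varepsilon^{2D_n}). \tag{14}$$

Let $N=(k+1)(k+2)/2$, and let $f(s)$ be the vector of all $N$ monomials of degree at most $k$. For $n=N$, the only alternating polynomial of degree $D_N$ is, up to a factor,

$$\Delta(s_1,\ldots,s_N)=\det\{f(s_1),\ldots,f(s_N)\}.$$

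Thus

$$h(\varepsilon s_1,\ldots,\varepsilon s_N)=\varepsilon^{2D_N}\{c\,\Delta(s_1,\ldots,s_N)^2+o(1)\}, \tag{15}$$

where $c$ does not depend on the points. By lemma 1(iii) and induction, condition (3) gives $\liminf\varepsilon^{-2D_N}h(t_1^\varepsilon,\ldots,t_N^\varepsilon)>0$. Hence $c>0$.

When $h$ is the determinant of a kernel matrix, (15) is the flat limit studied by Barthelmé and Usevich (2021). Identity (13) makes it available for arbitrary smooth gamma fields.

### C.2. Reduction to a determinant

By (1), $P^{-p}$ is completely monotone on the open positive orthant. This property is preserved under positive rescaling of $P$ and of its variables. It is also preserved under coefficientwise limits that are positive on the orthant, because all derivatives converge.

Take distinct points $s_1,\ldots,s_n$ such that the vectors $f(s_i)$ span $\mathbb R^N$, and let $P_\varepsilon$ be the polynomial (1) at $\varepsilon s_1,\ldots,\varepsilon s_n$. By (14), the coefficients of degree $j$ in $P_\varepsilon(\varepsilon^{-2k-1}z)$ are $O(\varepsilon^{a_j})$, where

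$$a_j=\sum_{l\leqslant j}(2k_l-2k-1).$$

The summands are negative for $l\leqslant N$ and positive for $l>N$. Hence $a_j$ has its unique minimum at $j=N$. By (15) and the Cauchy–Binet formula,

$$c^{-1}\varepsilon^{-a_N}P_\varepsilon(\varepsilon^{-2k-1}z)\to\det\Big\{\sum_{i=1}^nz_if(s_i)f(s_i)^{\mathrm T}\Big\}. \tag{16}$$

The power $-p$ of this determinant is therefore completely monotone.

### C.3. Choice of the points

We use an interpolation lattice of the type studied by Chung and Yao (1977). Take affine functions $\ell_0,\ldots,\ell_k$ whose zero sets are lines, with no two parallel and no three concurrent. Let $s_{ij}$ be the intersection of lines $i$ and $j$, and put

$$u_i=\prod_{l\neq i}\ell_l,\qquad u_{ij}=\prod_{l\neq i,j}\ell_l\quad(i<j).$$

At $s_{ij}$, the only one of these polynomials that does not vanish is $u_{ij}$. On line $i$, the only one of $u_0,\ldots,u_k$ that is not identically 0 is $u_i$. Hence these $N$ polynomials form a basis of the polynomials of degree at most $k$. We may use them as the components of $f$, which changes (16) only by a positive factor.

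The products $u_iu_j$, $i\leqslant j$, are also linearly independent. Indeed, suppose that $\sum_{i\leqslant j}c_{ij}u_iu_j=0$. Restriction to line $i$ gives $c_{ii}=0$. Division by $\ell_0\cdots\ell_k$ then gives $\sum_{i<j}c_{ij}u_{ij}=0$, so all $c_{ij}$ vanish.

With $u=(u_0,\ldots,u_k)^{\mathrm T}$, we can therefore choose points $\zeta_1,\ldots,\zeta_N$ for which the matrices $u(\zeta_l)u(\zeta_l)^{\mathrm T}$ form a basis of the symmetric $(k+1)\times(k+1)$ matrices. These points are distinct from each other and from the $s_{ij}$.

Apply (16) to the points $s_{ij}$ and $\zeta_l$, giving all $s_{ij}$ a common weight $R$. These points contribute $R$ times a positive diagonal matrix to the block indexed by the $u_{ij}$, and nothing elsewhere. Dividing the determinant by $R^{k(k+1)/2}$ and letting $R\to\infty$ shows that

$$\det\Big\{\sum_{l=1}^Nz_lu(\zeta_l)u(\zeta_l)^{\mathrm T}\Big\}^{-p}$$

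is completely monotone.

By Bernstein's theorem and a linear change of variables, $\det(\Theta)^{-p}$ is then the Laplace transform of a positive measure on a non-empty open set of positive definite $(k+1)\times(k+1)$ matrices. Along a line, a finite end point of the interval of convergence of such a transform is a singularity. Since $\det(\Theta)^{-p}$ is analytic on the positive definite cone, the representation holds on the whole cone.

Now (12) gives $2p\in\{1,\ldots,k\}\cup(k,\infty)$. As $k>2p$, the number $2p$ is an integer. ∎
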